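# Sequential Experimental Design for Convex Partitions, and the Price of Nonconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An experimenter takes noisy measurements $x^\top\theta^*$, with $x$ chosen from a set of probes $\mathcal X\subset\mathbb R^d$, and must decide which cell of a given partition of $\mathbb R^d$ contains $\theta^*$. By Chernoff's bound, confidence $1-\delta$ costs about $2\psi^*\log(1/\delta)$ measurements, where $\psi^*$ is the cost of the best allocation for an oracle that knows $\theta^*$. Fiez, Jain, Jamieson and Ratliff matched this bound up to logarithms, at every $\delta$, when the task is to find the best of a set of items. We determine the price of not knowing $\theta^*$ for general partitions. For every partition into $m$ convex cells, $(2+\varepsilon)\psi^*\log(1/\delta)+O_\varepsilon(\psi^*\min\{\log m,d\}+d)$ measurements suffice, up to an iterated logarithm. For arbitrary partitions, the factor $\min\{\log m,d\}$ becomes $d$ if the answer need only be found, and $d^2$ if the algorithm must also know when to stop. All three factors are optimal.

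## 1 Introduction

Chernoff [1] proposed to sample as if the current estimate of $\theta^*$ were correct, using the allocation that would best confirm it. His procedure and its descendants are optimal as $\delta\to0$, because the cost of finding that allocation disappears in the limit. At a fixed confidence this cost can dominate.

For transductive linear bandits, Fiez et al. [2] showed that the cost is only a logarithmic factor. Their task is to identify $z_*=\arg\max_{z\in\mathcal Z}z^\top\theta^*$. Their analysis rests on the identity $z-z'=(z-z_*)-(z'-z_*)$, which shows that an allocation confirming $z_*$ also compares its close competitors with each other. Many questions have no such identity. Consider three kinds.

1. **The best item.** Each answer corresponds to a convex cone of parameters. This covers linear and combinatorial bandits.
2. **Priority rules and protocols.** A clinic prescribes the first drug on a list whose efficacy clears a threshold, or follows a decision tree of linear tests to a leaf. The cells are convex, but in general no item set generates them. For the cells $\{\theta_1>0\}$, $\{\theta_1<0<\theta_2\}$ and $\{\theta_1,\theta_2<0\}$, confirming the first requires no information about the wall between the other two.
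3. **Screening and constrained selection.** One asks whether any compound is effective, which safe compound is best, or which are Pareto optimal. These cells are generally not convex.

We ask how much it costs, for each such question, not to know the oracle allocation.

### 1.1 Contributions

The table gives the worst-case overhead in multiples of $\psi^*$. It omits iterated logarithms and a one-time rounding cost of $O(d)$. Every entry has matching upper and lower bounds.

| | Finding the answer within a budget | Stopping with confidence |
|---|---|---|
| $m$ convex cells | $\min\{\log m,d\}$ | $\min\{\log m,d\}$ |
| Arbitrary cells | $d$ | $d^2$ |

1. Our main result, Theorem 2, attains Chernoff's bound with its leading constant for every convex partition and every probe set. Apart from rounding, the remainder depends on the instance only through $\psi^*$.
2. Theorems 3–5 give the rest of the table. They show that without convexity, knowing when to stop can be $d$ times harder than being right.
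3. The main tool is Lemma 1: averaging the oracle allocations of competing hypotheses produces an allocation that separates them. Algorithm 1 converts this average guarantee into progress for the true hypothesis.

### 1.2 Notation

A *design* is a vector $n\in\mathbb R_{\ge0}^{\mathcal X}$. Its cost is $|n|=\sum_xn_x$, and $A(n)=\sum_xn_xxx^\top$. We write $\|v\|_A^2=v^\top Av$. The letters $c,C$ denote positive absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Optimizers are always selected measurably.

## 2 The Identification Problem

Let $\mathcal X$ be finite and span $\mathbb R^d$. Measuring $x$ returns $x^\top\theta^*$ plus independent $\mathcal N(0,1)$ noise.

A *problem* consists of $m\ge2$ disjoint nonempty *cells* $C_1,\dots,C_m$ whose union is dense in $\mathbb R^d$. Each cell is the interior of its closure. The problem is *convex* if every cell is convex. We put
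$$\kappa=\min\{\log m,d\}\ \text{ for convex problems},\qquad \kappa=d\ \text{ otherwise}.$$

**Definition 1.** A possibly randomized algorithm is *$\delta$-PAC* if, for every $\theta^*\in\bigcup_iC_i$, it stops at an almost surely finite time $\tau$ and names the cell of $\theta^*$ with probability at least $1-\delta$.

### 2.1 Optimal allocations

A design $n$ *certifies* $\theta\in C_i$ if
$$E(\theta,n):=\{\theta':\|\theta'-\theta\|_{A(n)}<1\}\subset C_i.$$
Since $E(\theta,n)$ is open and the cells are dense, this is equivalent to $\|\theta'-\theta\|^2_{A(n)}\ge1$ for all $\theta'$ in the other cells. The certifying designs therefore form a closed, convex, upward closed set. Define
$$\psi(\theta)=\min\{|n|:n\text{ certifies }\theta\}\in(0,\infty),\qquad\psi^*=\psi(\theta^*).$$
For the best-item problem this is the $\psi^*$ of [2].

**Theorem 1** (known; [1, 2, 3]). *Every $\delta$-PAC algorithm has $\mathbb E\tau\ge2\psi^*\log(1/2.4\delta)$.*

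Indeed, let $n$ list the expected numbers of measurements. The transportation inequality [3] gives $\frac12\|\theta'-\theta^*\|_{A(n)}^2\ge\log(1/2.4\delta)$ for every $\theta'$ in another cell.

The next lemma takes the place of the identity used in [2].

**Lemma 1.** *Let $(\theta,n)$ be a finitely supported random pair in which $n$ certifies $\theta$. Put $p_i=\mathbb P(\theta\in C_i)$. Then for every $w\in\mathbb R^d$,*
$$\mathbb E\|\theta-w\|^2_{A(\mathbb En)}\ge\tfrac12(1-\|p\|_2^2).$$

*Proof.* Let $(\theta',n')$ be an independent copy. If $\theta$ and $\theta'$ are in different cells, the point $\theta+\theta'-w$ cannot lie in both $E(\theta,n)$ and $E(\theta',n')$. In that case
$$\|\theta'-w\|_{A(n)}^2+\|\theta-w\|^2_{A(n')}\ge1.$$
Each term pairs a parameter with an independent design. Taking expectations proves the claim. ∎

Convex problems have additional structure, proved in Appendix F.

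**Lemma 2.** *In a convex problem, each cell has the form $C_i=\{\theta:h_j(\theta)>0\text{ for all }j\}$ for fewer than $m$ nonconstant affine functions $h_j(\theta)=y_j^\top\theta-b_j$. Put*
$$U_j(n)=\inf\{\|v\|^2_{A(n)}:y_j^\top v=1\}.$$
*Each $U_j$ is concave, homogeneous and upper semicontinuous. A design $n$ certifies $\theta\in C_i$ if and only if $h_j(\theta)^2U_j(n)\ge1$ for all $j$. For every $\Psi$, the set $\{\theta\in C_i:\psi(\theta)\le\Psi\}$ is closed and convex.*

### 2.2 Review of Least Squares

To *draw* a design $n$ is to observe $Y\sim\mathcal N(A(n)\theta^*,A(n))$ at cost $|n|$. For integer $n$, this is the sum of the probes weighted by their responses. The least squares estimate is $\hat\theta=A(n)^+Y$.

The error $\|\hat\theta-\theta^*\|^2_{A(n)}$ is chi-squared with at most $d$ degrees of freedom. With probability at least $1-\eta$,
$$\|\hat\theta-\theta^*\|_{A(n)}^2\le2d+3\log(1/\eta).\tag{1}$$
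For a convex cell, $h_j(\hat\theta)\sim\mathcal N(h_j(\theta^*),1/U_j(n))$ whenever $U_j(n)>0$. Also $U_j(n)(y_j^\top v)^2\le\|v\|_{A(n)}^2$ for all $v$. Taking the better of a union bound and (1), with probability at least $1-\eta$,
$$\max_jU_j(n)\big(h_j(\hat\theta)-h_j(\theta^*)\big)^2\le2\kappa+3\log(2/\eta).\tag{2}$$

Finally, let $\lambda_D$ maximize $\det A(\lambda)$ subject to $|\lambda|=1$. The Kiefer–Wolfowitz theorem states that $x^\top A(\lambda_D)^{-1}x\le d$ on $\mathcal X$. Hence
$$A(n)\preceq d\,|n|\,A(\lambda_D)\quad\text{for every design }n.\tag{3}$$

### 2.3 Rounding Procedures

Our algorithms draw many small fractional designs, so we cannot afford to round each one. Instead we keep the surplus information from each real measurement for later use (Appendix D).

**Lemma 3.** *Let $\varepsilon\in(0,1]$. Any adaptive sequence of draws can be simulated exactly by real measurements. Whenever the draws so far have total cost $S$, at most $(1+\varepsilon)S+C_\varepsilon d$ measurements have been taken.*

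## 3 Sequential Experimental Design for Convex Partitions

We use two subroutines, each given a guess $\Psi$ for $\psi^*$. Their cost bounds hold for every $\theta^*$.

**Proposition 1.** *For every problem there is a procedure $\mathrm{FIND}(\Psi,\delta)$ of cost at most $C\Psi(\kappa+\log(1/\delta))$. If $\psi^*\le\Psi$, it returns the cell of $\theta^*$ with probability at least $1-\delta$.*

**Proposition 2.** *For every convex problem there is a procedure $\mathrm{ALLOCATE}(i,\Psi)$ of cost at most $C\Psi\kappa$ that returns a design $\bar n$ with $|\bar n|\le400\Psi$. If $\theta^*\in C_i$ and $\psi^*\le\Psi$, then $\bar n$ certifies $\theta^*$ with probability at least $0.95$.*

The central case of Proposition 1 is $\kappa=\log m$, which Algorithm 1 handles. Its step size $s$ is specified in Appendix A.

> **Algorithm 1: $\mathrm{FIND}(\Psi,\delta)$ for convex cells**
>
> Draw the uniform design $n_0$ of cost $\Psi$, obtaining $\hat\theta_0$. Set
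> $$\mathcal B=\{\theta:\|\theta-\hat\theta_0\|^2_{A(n_0)}\le2d+3\log(4/\delta)\},\qquad K_i=\{\theta\in C_i\cap\mathcal B:\psi(\theta)\le\Psi\}.$$
> Keep the indices with $K_i\ne\emptyset$. If only one remains, return it. If none remains, return 1. Otherwise let $p$ be uniform on them.
>
> Repeat $T=\lceil64s^{-1}\log(4m/\delta)\rceil$ times:
> 1. Find a saddle point $(n,(\theta_i))$ of
> $$D=\max_{|n|\le\Psi}\ \min_{\theta_i\in K_i}\ \sum_ip_i\|\theta_i-\bar\theta\|_{A(n)}^2,\qquad\bar\theta=\sum_ip_i\theta_i.$$
> Put $A=A(n)$ and $g_i=\|\theta_i-\bar\theta\|_A^2$.
> 2. Draw $sn$, obtaining $Y$. Compute
> $$u_i=\frac18(\theta_i-\bar\theta)^\top(Y-sA\bar\theta)+\frac s{16}\left(\frac{D(1-p_i)}{1-\|p\|_2^2}-g_i\right).$$
> 3. If some $u_i<-1/2$, abort and return 1. Otherwise set $p_i\gets p_i(1+u_i)$.
>
> Return $\arg\max_ip_i$.

The first term of $u_i$ is a linearized Bayes update for the least favorable points $\theta_i$. By convexity, its mean for the true cell is at least $sg_i/8$, wherever $\theta^*$ lies in $K_i$. So we never need to locate $\theta^*$ within its cell, and the dimension does not enter the cost.

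Lemma 1 bounds only the average of the $g_i$, and the true cell may have $g_i=0$. The second term repairs this. It takes half of each cell's guaranteed gain and redistributes it in proportion to $1-p_i$.

Algorithm 2 combines the subroutines with a final test.

> **Algorithm 2: fixed confidence, with $\varepsilon\le1/20$**
>
> Put $L=1+\kappa+\log(1/\delta)$ and
> $$\beta=\frac{2\log(1/\delta)}{(1-2\varepsilon)^2}+\frac{2\kappa+3\log(2/\varepsilon)}{\varepsilon^2}.$$
> For $k=1,2,\dots$, with $\Psi_k=2^k/L$:
> 1. Set $i\gets\mathrm{FIND}(\Psi_k,1/20)$ and $\bar n\gets\mathrm{ALLOCATE}(i,\Psi_k)$. Let the $h_j$ describe $C_i$.
> 2. Draw $4\varepsilon^{-2}(2\kappa+3\log(2k^2/\varepsilon))\,\bar n$, obtaining $\hat\theta$. Unless $\hat\theta\in C_i$ and $4\bar n$ certifies $\hat\theta$, go to the next $k$.
> 3. Let $\hat n$ be a cheapest design certifying $\hat\theta$. Draw $\beta\hat n$, obtaining $\tilde\theta$. If $h_j(\tilde\theta)\ge(1-2\varepsilon)h_j(\hat\theta)$ for all $j$, stop and return $i$.

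**Theorem 2.** *For every convex problem and all $\varepsilon,\delta\in(0,1)$, there is a $\delta$-PAC algorithm such that, for every $\theta^*\in\bigcup_iC_i$,*
$$\mathbb E\tau\le(2+\varepsilon)\,\psi^*\log\frac1\delta+C_\varepsilon\Big[\psi^*\big(\min\{\log m,d\}+\log\log(e+\psi^*)\big)+d\Big].$$

The next two results require no convexity.

**Theorem 3.** *For every problem, budget $N$ and $\delta\in(0,1)$, there is an algorithm using at most $N$ measurements that errs with probability at most $\delta$ whenever*
$$N\ge C\big[\psi^*(\kappa+\log(1/\delta))+d\big].$$

**Theorem 4.** *For every problem and all $\varepsilon,\delta\in(0,1)$, there is a $\delta$-PAC algorithm with*
$$\mathbb E\tau\le(2+\varepsilon)\,\psi^*\log\frac1\delta+C_\varepsilon\Big[\psi^*\big(d^2+d\log\log(e+\psi^*)\big)+d\Big].$$

None of these algorithms is given $\psi^*$ or a bound on $\theta^*$. The proofs are in Appendices A–C.

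### 3.1 Interpreting the sample complexity

Theorem 4 comes from the crude strategy of estimating every direction before choosing an allocation. Part (c) below shows that it cannot be improved in general, even for a simple screening question.

**Theorem 5.** *Let $d$ be sufficiently large.*

*(a) For $4<m\le e^{d/8}$ and $\Psi>0$, there is a best-item problem with $m$ items on which any algorithm using fewer than $\frac\Psi4\log\frac m4$ measurements errs with probability above $1/2$ at some $\theta^*$ with $\psi^*\le\Psi$.*

*(b) There is a two-cell problem on which any algorithm using at most $d^2/1000$ measurements errs with probability at least $0.4$ at some $\theta^*$ with $\psi^*\le4d$.*

*(c) There is a set $\mathcal X$ of unit vectors such that every $0.1$-PAC algorithm for the question "is $\max_{x\in\mathcal X}x^\top\theta^*>1$?" has $\mathbb E\tau\ge cd^2$ at some $\theta^*$ with $\psi^*\le4$.*

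The proof is in Appendix E. Parts (a) and (b) also bound expected stopping times, by truncation and Markov's inequality. On the instances in (c), Theorem 3 finds the answer with probability $0.9$ from $O(d)$ measurements.

**The remaining terms.** An iterated logarithm is necessary already for testing the sign of one mean [4].

The additive $d$ is also necessary. Take the standard basis as probes and ask for the sign of $\sum_j\theta_j^*$. If $\delta<1/4$, each coordinate must be measured with probability at least $1/2$, since changing it alone can change the answer. Thus $\mathbb E\tau\ge d/2$, however small $\psi^*$ is.

**The cells must fill the space.** Take the two convex hypotheses $\pm(\mathbb R^d_{\ge0}\setminus\{0\})$, again with the standard basis. At $\pm\alpha e_j$, the oracle excludes the other hypothesis at cost $\alpha^{-2}$. Under $\theta=0$, an algorithm with budget $N$ measures some $e_j$ at most $N/d$ times in expectation. By Pinsker's inequality, it cannot distinguish $\pm\alpha e_j$ unless $N\ge cd\alpha^{-2}$.

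## 4 Related Work

- **Asymptotic theory.** Chernoff's program [1] was developed for bandits in [3, 5] and for general partitions in [6]. The game-based algorithms of [7, 8] have finite-$\delta$ guarantees, with remainders that grow with the dimension or the number of arms and with an assumed bound on $\theta^*$. Wagenmaker and Foster [9] quantify the cost of learning an optimal allocation by a separate coefficient. Here we bound that cost by a multiple of $\psi^*$ itself.

- **Best-item problems.** The closest results are those of Chen et al. [10], Fiez et al. [2] and Katz-Samuels et al. [11]. All use the item structure and lose a factor like $\log(1/\Delta_{\min})$. Fiez et al. suspected that this factor is unnecessary, and Theorem 2 avoids it with a different algorithm. The need for $\log m$ was shown in [10], and Theorem 5(a) is included for completeness. Our factors are optimal over classes of problems, and particular problems admit finer bounds. Examples are the Gaussian width bound of [11] and the gap-entropy theorem for independent arms [12].

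- **Budget versus confidence.** Separating exploration from verification follows Karnin [13]. Balagopalan et al. [14] show that, in best-arm identification, a fixed budget is no harder than fixed confidence up to logarithms. Theorems 3 and 5(c) show that for general questions it can be polynomially easier.

- **Sources of technique.** Lemma 1 is a Gaussian analogue of the fact that 0- and 1-certificates of a total Boolean function intersect [15]. Least favorable points for convex hypotheses under a fixed design are treated in [16]. Appendix A.2 follows the estimation-to-decisions template [17], with Lemma 1 bounding the value of the game. Appendix B combines multiplicative weights with proportional fairness [18]. Lemma 3 combines Gaussian data splitting [19] with determinant counting [20]. Appendix E is a soft-covering argument in the spirit of [21], made uniform over adaptive algorithms.

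## 5 Conclusion

Chernoff's bound describes the sample complexity at every confidence level, up to $\log m$ and lower-order terms, whenever the answers divide the parameter space into convex cells. Without convexity, the worst-case price is $d$ to find the answer and $d^2$ to certify it.

Two limitations remain. Our rounding uses Gaussian noise of known variance, whereas the upper bound of [2] allows sub-Gaussian noise. Our results also concern samples only. Algorithm 1 solves polynomially many convex–concave problems, but we have not analyzed approximate solutions, and we make no computational claim for nonconvex cells.

## A Proof of Proposition 1

### A.1 Convex cells with $\kappa=\log m$

Put $G=4|\mathcal X|(2d+3\log(4/\delta))$. Choose $s\le1/G$ so small that
$$mTe^{-2/(sG)}\le\delta/4.$$
This is possible with $1/s$ polynomial in $|\mathcal X|$, $d$ and $\log(m/\delta)$. Algorithm 1 costs at most $\Psi+sT\Psi\le65\Psi\log(4m/\delta)$.

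**The update is well defined.** The $K_i$ are compact and convex by Lemma 2. The objective in step 1 is continuous, linear in $n$ and convex in $(\theta_i)$, so a saddle point exists. Since $\sum_ip_i(\theta_i-\bar\theta)=0$ and $\sum_ip_ig_i=D$, we have $\sum_ip_iu_i=0$. Thus $p$ remains a strictly positive probability vector.

**Bounds on $D$.** Any points $\theta_i\in K_i$ have certifying designs $n_i$ of cost at most $\Psi$. Lemma 1, applied with the design $\sum_ip_in_i$ and $w=\bar\theta$, gives $D\ge\frac12(1-\|p\|_2^2)$.

If $|n|\le\Psi$, then $A(n)\preceq|\mathcal X|A(n_0)$. So any two points of $\mathcal B$ have squared $A(n)$-distance at most $G$. Writing $D=\frac12\sum_{i\ne j}p_ip_j\|\theta_i-\theta_j\|_A^2$, we obtain
$$\frac12\le\frac D{1-\|p\|_2^2}\le\frac G2.\tag{4}$$

**Aborting is unlikely.** By (1), $\theta^*\in\mathcal B$ with probability at least $1-\delta/4$. Condition on a first draw for which this holds.

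Given the past, each $u_i$ is Gaussian with variance $sg_i/64\le sG/64$. By (4) and Cauchy–Schwarz, its mean has absolute value at most $sG/8+sG/16\le1/4$. Hence $\mathbb P(u_i<-1/2)\le e^{-2/(sG)}$, and the algorithm aborts with probability at most $\delta/4$.

**The true cell gains weight.** Let $i$ be the true index, so that $\theta^*\in K_i$. The gradient of the objective in $\theta_i$ is $2p_iA(\theta_i-\bar\theta)$. Optimality over the convex set $K_i$ gives $(\theta^*-\theta_i)^\top A(\theta_i-\bar\theta)\ge0$, that is,
$$(\theta_i-\bar\theta)^\top A(\theta^*-\bar\theta)\ge g_i.$$
Together with (4), this shows that the conditional mean $\mu$ of $u_i$ satisfies
$$\frac{sg_i}{16}+\frac{s(1-p_i)}{32}\le\mu\le\frac14.$$
The function $\phi(u)=1-u+2u^2$ is positive everywhere and is at least $1/(1+u)$ for $u\ge-1/2$. Given the past,
$$\mathbb E\phi(u_i)=1-\mu+2\mu^2+\frac{sg_i}{32}\le1-\frac\mu2+\frac{sg_i}{32}\le1-\frac{s(1-p_i)}{64}.$$

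Let $O_t=1/p_i-1$ after $t$ steps, and set $O_t=0$ after an abort. If step $t+1$ is executed, then
$$O_{t+1}\le\phi(u_i)/p_i-1+\mathbf 1\{\text{abort at step }t+1\}.$$
Therefore
$$\mathbb EO_{t+1}\le(1-s/64)\,\mathbb EO_t+\mathbb P(\text{abort at step }t+1),$$
and $\mathbb EO_T\le me^{-sT/64}+\delta/4\le\delta/2$.

A wrong output without an abort forces $O_T\ge1$. The total error probability is thus at most $\delta/4+\delta/4+\delta/2$. ∎

### A.2 The case $\kappa=d$

We use the following scheme here and in Appendix B. Fix an integer $T\ge d$ and a budget $\Psi$. Draw $T\Psi\lambda_D$, and then adaptively draw designs $n_1,\dots,n_T$, each of cost at most $\Psi$. Let $w_t$ be the least squares estimate from all draws before $n_t$. Call round $t$ *surprising* if $\|w_t-\theta^*\|^2_{A(n_t)}\ge1/4$.

**Lemma 4.** *With probability at least $1-e^{d-T/96}$, fewer than $T/2$ rounds are surprising.*

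*Proof.* Let $V_t$ be the total information matrix after round $t$. Put
$$Q_t=\|w_{t+1}-\theta^*\|_{V_t}^2,\qquad S_t=\sum_{r\le t}\|w_r-\theta^*\|^2_{A(n_r)}.$$
By (3), $A(n_t)\preceq V_0\preceq V_{t-1}$. Given the past, choose coordinates in which $V_{t-1}=I$ and $A(n_t)=\operatorname{diag}(a_l)$, with $0\le a_l\le1$. Let $v_l$ be the coordinates of $w_t-\theta^*$. Then
$$Q_t=\sum_l\frac{(v_l+\sqrt{a_l}\,\xi_l)^2}{1+a_l}$$
for independent standard normals $\xi_l$. For one coordinate, a Gaussian integral gives
$$\mathbb E\exp\frac{(v+\sqrt a\,\xi)^2}{4(1+a)}=\sqrt{\frac{1+a}{1+a/2}}\,\exp\frac{v^2}{4+2a}\le(1+a)^{1/4}\exp\Big(\frac{v^2}4-\frac{av^2}{12}\Big).$$
So $e^{Q_t/4+S_t/12}(\det V_0/\det V_t)^{1/4}$ is a supermartingale. Its initial mean is $2^{d/2}$, because $Q_0\sim\chi^2_d$.

The total cost is at most $2T\Psi$, so $\det V_T\le2^d\det V_0$ by the definition of $\lambda_D$. Hence $\mathbb Ee^{S_T/12}\le2^{3d/4}\le e^d$. If at least $T/2$ rounds are surprising, then $S_T\ge T/8$. Markov's inequality completes the proof. ∎

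**Lemma 5.** *For every $w$ and $\Psi$, there are a design $n$ with $|n|\le\Psi$ and an index $a$ such that every $\theta\in\bigcup_{i\ne a}C_i$ with $\psi(\theta)\le\Psi$ satisfies $\|\theta-w\|_{A(n)}^2\ge1/4$.*

*Proof.* Consider a game. One player chooses $n$ with $|n|\le\Psi$ and a probability vector $\pi$ on the indices. The other chooses $\theta$ with $\psi(\theta)\le\Psi$. For $\theta\in C_i$ the payoff is $2\|\theta-w\|^2_{A(n)}+\pi_i$, which is linear in $(n,\pi)$.

Against any finitely supported law of $\theta$, take $n$ to be the mean of the cheapest certifying designs and $\pi$ to be the law of the cell. By Lemma 1, the expected payoff is at least 1.

By the minimax theorem, for each finite set of parameters some $(n,\pi)$ has payoff at least 1 on the whole set. By compactness, one pair works for all parameters. Let $a$ maximize $\pi_a$. Every other index has $\pi_i\le1/2$, which gives the claim. ∎

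Run the scheme with $T=\lceil96(d+\log(1/\delta))\rceil$, taking $(n_t,a_t)$ from Lemma 5 at $w=w_t$. Return the most frequent $a_t$. If $\psi^*\le\Psi$, every round with a wrong $a_t$ is surprising, so Lemma 4 bounds the error by $\delta$. The cost is at most $2T\Psi$. ∎

## B Proof of Proposition 2

**The case $\kappa=\log m$.** Give each function $h_j$ describing $C_i$ an initial weight of 1. Repeat the following for $T=\lceil11\log(40m)\rceil$ rounds.

1. Let $q$ be the normalized weights. Choose $n_t$ to maximize $\sum_jq_j\log U_j(n)$ over $|n|\le100\Psi$.
2. Draw $n_t$, obtaining $\hat\theta$. Halve the weight of each $j$ with $h_j(\hat\theta)\sqrt{U_j(n_t)}\ge3$.

Return $\bar n=\frac4T\sum_tn_t$. The cost is at most $100\Psi T$, and $|\bar n|\le400\Psi$.

The maximum in step 1 exists by upper semicontinuity. It is finite because the uniform design has every $U_j>0$. For any feasible $n'$, concavity gives $U_j((1-r)n_t+rn')\ge(1-r)U_j(n_t)+rU_j(n')$. Using optimality of $n_t$ and letting $r\downarrow0$, we get
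$$\sum_jq_j\frac{U_j(n')}{U_j(n_t)}\le1.\tag{5}$$

Assume $\theta^*\in C_i$ and $\psi^*\le\Psi$. The statistic in step 2 is Gaussian with unit variance and mean $\mu_{tj}=h_j(\theta^*)\sqrt{U_j(n_t)}$. Apply (5) with $n'$ equal to 100 times a cheapest design certifying $\theta^*$. This gives $\sum_jq_j\mu_{tj}^{-2}\le1/100$, so indices of $q$-mass at least $3/4$ have $\mu_{tj}\ge5$.

Each such index is halved with probability at least $0.97$. In each round the total weight is therefore multiplied by at most $0.64$ in conditional expectation. If some index is halved fewer than $T/2$ times, the final total weight exceeds $2^{-T/2}$. This has probability at most $m(0.64\sqrt2)^T$.

Let $F_j$ count the rounds in which $j$ is halved although $\mu_{tj}<1$. Each round contributes with conditional probability at most $0.03$, so $\mathbb E2^{F_j}\le1.03^T$. The probability that some $F_j\ge T/4$ is at most $m(1.03\cdot2^{-1/4})^T$.

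These two probabilities sum to at most $2m(0.91)^T\le0.05$. Outside both events, every $j$ has $\mu_{tj}\ge1$ in at least $T/4$ rounds. Concavity and homogeneity then give $h_j(\theta^*)^2U_j(\bar n)\ge1$, so $\bar n$ certifies $\theta^*$.

**The case $\kappa=d$.** Let $K=\{\theta\in C_i:\psi(\theta)\le\Psi\}$. If $K$ is empty, return the zero design. Otherwise run the scheme of Appendix A.2 with budget $4\Psi$ and $T=96(d+3)$, choosing $n_t$ as follows.

- If $w_t\in C_i$ and $\psi(w_t)\le4\Psi$, let $n_t$ be a cheapest design certifying $w_t$.
- Otherwise, every $\theta\in K$ satisfies $\|\theta-w_t\|^2_{A(n)}>1/4$ for its own cheapest certifying design $n$. If it did not, $4n$ would certify $w_t$ in $C_i$. Since $K$ is convex, Sion's minimax theorem gives one design $n_t$ of cost at most $\Psi$ with $\|\theta-w_t\|^2_{A(n_t)}\ge1/4$ on all of $K$.

Suppose $\theta^*\in K$. Every round of the second kind is surprising. In an unsurprising round, therefore, $E(\theta^*,4n_t)\subset E(w_t,n_t)\subset C_i$, and $4n_t$ certifies $\theta^*$.

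By Lemma 4, more than half the rounds are unsurprising with probability at least $1-e^{-3}\ge0.95$. In that event $\bar n=\frac8T\sum_tn_t$ dominates an average of certifying designs, so it certifies $\theta^*$. The cost is at most $8T\Psi$, and $|\bar n|\le32\Psi$. ∎

## C Proofs of Theorems 2–4

**Theorem 2.** Run Algorithm 2. Call epoch $k$ *accurate* if its estimate in step 2 satisfies
$$U_j(\bar n)\big(h_j(\hat\theta)-h_j(\theta^*)\big)^2\le\varepsilon^2/4\quad\text{for all }j.$$
By (2), this has conditional probability at least $1-\varepsilon/k^2$. We establish four facts.

*(i) If an accurate epoch reaches step 3, then $\theta^*\in C_i$, $|\hat n|\le(1+\varepsilon)^2\psi^*$, and the test passes with probability at least $1-\varepsilon$.*

Since $4\bar n$ certifies $\hat\theta$, accuracy gives $|h_j(\hat\theta)-h_j(\theta^*)|\le\varepsilon h_j(\hat\theta)$. The first two claims follow from Lemma 2. Next, $U_j(\beta\hat n)\ge\beta/h_j(\hat\theta)^2$. By (2), with probability at least $1-\varepsilon$ we have $|h_j(\tilde\theta)-h_j(\theta^*)|\le\varepsilon h_j(\hat\theta)$ for all $j$, and the test passes.

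*(ii) If $\theta^*\notin C_i$, the test passes with probability at most $\delta$.*

Some $h_j(\theta^*)\le0$, and $h_j(\tilde\theta)$ has variance at most $h_j(\hat\theta)^2/\beta$. The passing probability is at most $e^{-\beta(1-2\varepsilon)^2/2}\le\delta$.

*(iii) Let $k_*$ be the first $k$ with $\Psi_k\ge2\psi^*$. Each epoch $k\ge k_*$ stops with conditional probability at least $4/5$.*

With probability at least $0.9$, both subroutines succeed and $\bar n$ certifies $\theta^*\in C_i$. Accuracy then gives $h_j(\hat\theta)\sqrt{U_j(\bar n)}\ge1-\varepsilon/2\ge1/2$, so step 3 is reached. By (i), the epoch stops with probability at least $0.9-2\varepsilon\ge4/5$.

*(iv) Steps 1 and 2 cost at most $C_\varepsilon\Psi_k(\kappa+\log k)$, and step 3 costs at most $1600\beta\Psi_k$.*

This follows from Propositions 1 and 2 and from $|\hat n|\le4|\bar n|$.

By (i) and (ii), the error probability is at most $\sum_k(\varepsilon/k^2)\delta\le\delta$. By (iii), epoch $k$ is reached with probability at most $5^{-(k-k_*)_+}$. By (i), the expected number of tests in accurate epochs is at most $1/(1-\varepsilon)$. Adding the accurate tests, the inaccurate tests and the other steps, the total cost $S$ satisfies
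$$\mathbb ES\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\beta\psi^*+C\varepsilon\beta\Psi_{k_*}+C_\varepsilon\Psi_{k_*}(\kappa+\log k_*).\tag{6}$$

Here $\beta\le(2+C\varepsilon)\log(1/\delta)+C_\varepsilon\kappa$. If $k_*=1$, then $\Psi_{k_*}=2/L$ and the last two terms are at most $C_\varepsilon$. Otherwise $\Psi_{k_*}<4\psi^*$, and
$$\log k_*\le C+\log L+\log\log(e+\psi^*).$$
Use $C_\varepsilon\log L\le\varepsilon L+C'_\varepsilon$, apply Lemma 3, and rescale $\varepsilon$. ∎

**Theorem 3.** Lemma 3 with $\varepsilon=1$ simulates draws of cost $S$ using at most $2S+C_1d$ measurements. If $N\le C_1d$, answer arbitrarily. Otherwise run $\mathrm{FIND}(\Psi,\delta)$, with $\Psi$ chosen so that its cost bound equals $(N-C_1d)/2$. For large enough $C$, the hypothesis on $N$ implies $\Psi\ge\psi^*$. ∎

**Theorem 4.** Put
$$L=d^2+\log(1/\delta),\qquad\Psi_k=2^k/L,\qquad\beta=\frac{2\log(1/\delta)}{(1-2\varepsilon)^2}+\frac{2d+3\log(1/\varepsilon)}{\varepsilon^2}.$$
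In epoch $k$, draw $\varepsilon^{-2}(2d+3\log(k^2/\varepsilon))\,d\Psi_k\lambda_D$, obtaining $\hat\theta$. If $\hat\theta$ lies in a cell $C_i$ and $\psi(\hat\theta)\le\Psi_k$, draw $\beta\hat n$, where $\hat n$ is a cheapest design certifying $\hat\theta$. Return $i$ if the new estimate satisfies $\|\tilde\theta-\hat\theta\|_{A(\hat n)}\le2\varepsilon$.

Call the epoch accurate if $\|\hat\theta-\theta^*\|_{A(n)}\le\varepsilon$ for all $|n|\le\Psi_k$. By (1) and (3), this has probability at least $1-\varepsilon/k^2$.

Let $n^*$ be a cheapest design certifying $\theta^*$. In an accurate epoch with $\psi^*\le\Psi_k$, the design $n^*/(1-\varepsilon)^2$ certifies $\hat\theta$. In particular, the test is run when $\Psi_k\ge2\psi^*$. If instead $\psi^*>\Psi_k$, any test has $|\hat n|<\psi^*$. So every accurate test has $|\hat n|\le\psi^*/(1-\varepsilon)^2$. It also has $\|\hat\theta-\theta^*\|_{A(\hat n)}\le\varepsilon$. Hence $\theta^*\in C_i$, and by (1) the test passes with probability at least $1-\varepsilon$.

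If $\theta^*\notin C_i$, then $\|\theta^*-\hat\theta\|_{A(\hat n)}\ge1$. Passing requires the noise to move at least $1-2\varepsilon$ in that fixed direction, where its variance is $1/\beta$. This has probability at most $\delta$.

Thus (i)–(iv) and (6) hold with $(1-\varepsilon)^{-2}$ in place of $(1+\varepsilon)^2$, and with $d(d+\log k)$ in place of $\kappa+\log k$. Conclude as before, using $C_\varepsilon d\log L\le\varepsilon L+C'_\varepsilon d^2$. ∎

## D Proof of Lemma 3

Put $\gamma=\varepsilon/5$. Split every draw into pieces, each with information matrix $A=axx^\top$ for some probe $x$ and $0<a\le1$. The outputs of the pieces are then summed.

We maintain a reserve $(B,b)$ with the following invariant: given all requests and outputs so far, $B$ is fixed and $b\sim\mathcal N(B\theta^*,B)$. A real measurement of $x$ with response $r$ adds $(xx^\top,rx)$ to the reserve. Begin by measuring $d$ probes that maximize the absolute determinant, and call the resulting matrix $B_0$.

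To serve a piece, measure $x$ for as long as $x^\top B^{-1}x>\gamma$. Then output
$$Y=AB^{-1}b+\zeta,\qquad\zeta\sim\mathcal N(0,A-AB^{-1}A)\text{ independent},$$
and replace $(B,b)$ by $(B-A,b-Y)$. We have $\mathbb EY=A\theta^*$ and $\operatorname{Cov}(Y)=\operatorname{Cov}(Y,b)=A$. So $Y$ has the required law and is independent of $b-Y\sim\mathcal N((B-A)\theta^*,B-A)$. The invariant is preserved.

Suppose $N$ real measurements have been taken. Each one after the first $d$ multiplies $\det B$ by more than $1+\gamma$. Each piece multiplies it by at least $1-a\gamma\ge(1-\gamma)^a$. On the other hand, $B$ is dominated by the information matrix of the $N$ measurements. By Cauchy–Binet, $\det B\le\binom Nd\det B_0$. Hence
$$(N-d)\log(1+\gamma)-S\log\frac1{1-\gamma}\le d\log\frac{eN}d\le\gamma^2N+2d\log\frac1\gamma.$$
It follows that
$$N\Big(1-\frac{3\gamma}2\Big)\le\frac S{1-\gamma}+d+\frac{2d}\gamma\log\frac1\gamma.$$
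Since $(1-\gamma)(1-3\gamma/2)\ge1-\varepsilon/2\ge1/(1+\varepsilon)$, the lemma follows. ∎

## E Proof of Theorem 5

**(a)** By the Gilbert–Varshamov bound, there are $m$ items in $\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. Use the standard basis as probes. Let $\theta^*=\alpha z$ for a uniformly random item $z$, where $\alpha^2=4/\Psi$.

An item at Hamming distance $H$ from $z$ has gap $2H\alpha$. Under the uniform design of cost $\Psi$, the estimate of that gap has variance $Hd\alpha^2\le(2H\alpha)^2$. So $\psi^*\le\Psi$.

Comparison with $\theta=0$ shows that $N$ measurements carry at most $N\alpha^2/2$ nats about $z$. By Fano's inequality, error at most $1/2$ requires $N\ge\alpha^{-2}\log(m/4)$.

**A common step for (b) and (c).** Let $\nu=\mathcal N(0,\frac4dI)$ and $M=\lceil e^{d/10}\rceil$. Let $\hat\nu$ be the empirical measure of $M$ independent points $v_1,\dots,v_M$ from $\nu$.

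The sets $\{P>0\}$, for polynomials $P$ of degree at most two, form a class of VC dimension at most $\binom{d+2}2$. For a class of VC dimension $V$, the expected uniform deviation of the empirical measure is at most $C\sqrt{V/M}$ [22, §8.3]. So with probability at least $0.9$,
$$\sup_P|\hat\nu(P>0)-\nu(P>0)|\le\eta:=Cd/\sqrt M.\tag{7}$$

Fix points satisfying (7). Consider any algorithm, possibly depending on these points, that takes $N\le d^2/1000$ measurements with unit-norm probes. Let $Q$ and $\hat Q$ be the laws of its transcript, including its random seed, when $\theta\sim\nu$ and $\theta\sim\hat\nu$. We claim that for large $d$,
$$\mathrm{TV}(Q,\hat Q)\le0.1.\tag{8}$$

For a fixed transcript, let $\ell(\theta)=d\mathbb P_\theta/dQ$. Then $\log\ell$ is quadratic in $\theta$, $\int\ell\,d\nu=1$, and $\int\ell\,d\hat\nu=d\hat Q/dQ$. Put $R=M^{1/4}$. By (7),
$$\frac{d\hat Q}{dQ}\ge\int_0^R\hat\nu(\ell>r)\,dr\ge\int\min\{\ell,R\}\,d\nu-R\eta\ge1-\int_{\ell>R}\ell\,d\nu-R\eta.$$
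Thus $\mathrm{TV}(Q,\hat Q)\le\mathbb P(\ell(\theta)>R)+R\eta$, where $\mathbb P$ is the joint law of $\theta\sim\nu$ and the transcript.

Now $\mathbb E\log\ell(\theta)$ is the mutual information between $\theta$ and the transcript. The posterior is always Gaussian with covariance at most $\frac4dI$, so this information is at most $2N/d\le d/500$. Also $\mathbb E(\log\ell)_-\le\mathbb E[1/\ell]=1$. Markov's inequality gives
$$\mathbb P(\ell>R)\le\frac{d/500+1}{d/40}=0.08+o(1).$$
Since $R\eta=o(1)$, (8) follows.

**(b)** Take two independent samples $(v_k)$ and $(v'_k)$. A chi-squared tail bound gives $\mathbb P(\|v_k-v'_l\|_2\le1)\le e^{-0.6d}$. We can therefore fix samples that both satisfy (7) and have all cross distances above 1.

Let $W$ be the union of the closed balls of radius $1/2$ around the $v_k$. The two cells are the interior and the complement of $W$, and the probes are the standard basis. The design $n_x\equiv4$ certifies every $v_k$ in the first cell and every $v_k'$ in the second. So $\psi\le4d$ at all these points.

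By (8), the two empirical mixtures are within total variation $0.2$. The error probability is at least $0.4$ under one of them, and hence at one of its points.

**(c)** Fix nonzero points that span $\mathbb R^d$ and satisfy (7). Let $\mathcal X=\{v_k/\|v_k\|_2\}$. Call $v_k$ *long* if $\|v_k\|_2>3/2$. By (7), a $1-o(1)$ fraction of the points are long. At a long point the answer is yes, and four measurements of $v_k/\|v_k\|_2$ form a certifying design. So $\psi(v_k)\le4$.

Under $\nu$, the answer is no with probability at least $1-Me^{-d/8}=1-o(1)$.

Let $N=\lfloor d^2/1000\rfloor$. Suppose a $0.1$-PAC algorithm had $\mathbb E\tau\le N/10$ at every long point. The event that it stops within $N$ measurements and answers yes would have probability at least $0.8-o(1)$ under $\hat Q$, and at most $0.1+o(1)$ under $Q$. This contradicts (8). ∎

## F Proof of Lemma 2

For each $j\ne i$, the disjoint open convex sets $C_i$ and $C_j$ are separated by an affine function $h_j$ that is positive on $C_i$ and negative on $C_j$. The open convex set $P=\{h_j>0\text{ for all }j\ne i\}$ contains $C_i$ and meets no other cell. So $C_i$ is dense in $P$, and therefore $C_i=P$.

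Each $U_j$ is an infimum of linear functions of $n$, which gives its stated properties. For $\theta\in C_i$, the squared $A(n)$-distance from $\theta$ to $\{h_j\le0\}$ is $h_j(\theta)^2U_j(n)$. This gives the criterion for certification.

Write the criterion as $U_j(n)\ge h_j(\theta)^{-2}$. The left side is concave in $n$ and the right side is convex on $C_i$. The feasible pairs $(\theta,n)$ with $|n|\le\Psi$ thus form a convex set, and its projection $\{\theta\in C_i:\psi(\theta)\le\Psi\}$ is convex.

For closedness, let $\theta_r\to\theta$ with certifying designs $n_r$ of cost at most $\Psi$. Pass to a subsequence with $n_r\to n$. The $U_j(n_r)$ are bounded, so the $h_j(\theta_r)$ are bounded away from zero and $\theta\in C_i$. Upper semicontinuity gives $U_j(n)\ge h_j(\theta)^{-2}$, so $n$ certifies $\theta$. ∎
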